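# Splitting and control variates: the cost exponent of accurate rare event simulation under monotonicity or convexity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Control variates; Splitting; Importance sampling; Rare event simulation; Minimax complexity

**Abstract.** We study Monte Carlo integration on the unit hypercube when a square integrable integrand is nonzero only on an unknown set of volume at most $p\le 1/4$. We assume that this set is monotone, or that its complement is convex in Gaussian coordinates. We construct control variates that cancel the errors shared by the branches of a splitting tree. The resulting estimator is unbiased, and its variance is at most that of $n$ crude Monte Carlo samples, with no smoothness or mixing condition. We bound its expected number of evaluations and prove a lower bound for all adaptive randomized algorithms. When $np\ge10^6$ and $\ln n$ is at most proportional to the dimension $d$, the worst-case bounds agree up to a factor $e^{o(d)}$. The optimal cost exponent is explicit and has two phases. In the first, the error decays faster than the inverse square root of the cost. In the second, the exponent depends on the relative accuracy alone, and no longer on the rarity.

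## 1. Introduction

Adaptive variance reduction seeks to improve a Monte Carlo estimator using only evaluations of the integrand. Kawai [12] combines importance sampling and control variates for this purpose, on the grounds that the two techniques tend to succeed in different situations. The hard case for that framework is an integrand which almost always returns zero. The control variates are then nearly uncorrelated with the estimator, and the parameter search receives almost no information. The concluding section of [12] asks what can be gained in a more focused problem class, such as rare events, and which bypass distribution such a class calls for.

We answer these questions for two classes, by finding the exponent of the least cost achievable by any algorithm. Consider

$$\mu:=\int_{(0,1)^d}\Psi(\mathbf u)\,d\mathbf u,\qquad \sigma^2:=\int_{(0,1)^d}|\Psi(\mathbf u)|^2d\mathbf u-\mu^2<+\infty, \tag{1.1}$$

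where the set $A$ on which the integrand is nonzero has volume at most $p$. We suppose that $A$ is monotone, or that its complement is convex in Gaussian coordinates. We ask how many evaluations are needed to reach the mean square error $\sigma^2/n$ of $n$ crude samples. For the indicator of an event of probability $p$, this corresponds to a relative error of about $\varepsilon:=(np)^{-1/2}$.

Our main concern is the dependence on the accuracy. The usual practice is to design one efficient estimator and replicate it, which multiplies the price of rarity by $\varepsilon^{-2}$. At high accuracy, this practice turns out to be exponentially wasteful.

We first outline the construction. Write the input as a function of two independent blocks. Splitting draws $b$ copies $X_j$ of the first block and continues each with $b$ copies $Y_{j,i}$ of the second. There are $b^2$ terms, but the variance is in general of order $1/b$, because siblings share an ancestor. With further independent copies $X_j^{(i)}$ and $Y_i$, consider instead

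$$\frac1{b^2}\sum_{i,j=1}^b\Big[f(X_j,Y_{j,i})+\Big(f(X^{(i)}_j,Y_i)-f(X_j,Y_i)\Big)\Big]. \tag{1.2}$$

The term in parentheses is a control variate with mean zero. It brings the variance down to at most $3\operatorname{Var}(f)/b^2$ for every square integrable $f$. Each of the three sums is still indexed by a tree, so a branch can be abandoned as soon as it is known to contribute zero.

Iterating (1.2) gives an unbiased estimator with variance at most $\sigma^2/n$ and expected cost at most

$$n^{o(1)}\sup_{\theta\in[0,1]}n^{\theta}P_\theta(A) \tag{1.3}$$

(Theorem 4.1, with $p\le1/4$ in the convex case). Here $P_\theta$ is the exponential bypass distribution with rate $\theta$ in the monotone case, and the Gaussian one with variance $1/\theta$ in the convex case.

We then show that the worst case of (1.3) is essentially optimal (Theorem 4.2). Put $m=d$ in the monotone case and $m=d/2$ in the convex case, and let $r>1$ solve $m(r-1-\ln r)=\ln(1/p)$. If $p\le1/4$, $\varepsilon\le10^{-3}$ and $\ln n=O(d)$, then the least worst-case expected number of evaluations is

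$$e^{o(d)}\times\begin{cases}\left(\dfrac{r}{1+\ln r-(2/m)\ln(1/\varepsilon)}\right)^{m},&\text{if }\varepsilon^{-2}\le r^m,\\[2ex] \varepsilon^{-2},&\text{if }\varepsilon^{-2}\ge r^m.\end{cases} \tag{1.4}$$

Thus the price of rarity shrinks as the budget grows, and disappears from the exponent at the budget $r^m$. In the monotone case we also prove that splitting without control variates misses this exponent whenever $\varepsilon$ is exponentially small. Importance sampling with independent components and the linear control variates of [12] misses it as well, even under perfect tuning (Proposition 4.3).

Let us place these results in the literature.

- The framework of [11,12] has been developed through batching [17], and the interplay of likelihood ratios and control variates is studied further in [8].
- Scaling exponential inputs is known as hazard rate twisting [9]. Exponential tilting can degrade badly with the dimension [2].
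- Monotonicity has been used to bound and estimate black-box failure probabilities [1,4]. For bounded monotone integrands in a fixed dimension, the optimal randomized error with $N$ evaluations is of order $N^{-1/2-1/d}$ [16]. That result does not address the joint effect of dimension and rarity.
- The closest algorithms are those of Ben Rached et al. [3] and Karger [10]. Both reveal a static input gradually and split the paths that can still reach a monotone event, and we borrow this idea. Efficiency is assessed numerically in [3], while the variance analysis in [10] relies on the cut structure of a graph.
- The pattern of signs in (1.2) is that of the Boolean sum in blending approximation [7], and the subtracted sum is a product-form estimator [13].

To our knowledge, the recursive cancellation within trees that can be pruned, and the trade-off (1.4) between cost and accuracy, are new. Table 1 summarizes the comparison.

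**Table 1.** Existing work and the scope of the present work.

| | Integrand | Type of result |
|---|---|---|
| [12] | General, with moment conditions | Convergence to a variance within a parametric family |
| [16] | Bounded and monotone | Optimal rate in a fixed dimension |
| [3] | Monotone event | Algorithm and numerical evidence |
| [10] | Disconnection of a graph | Variance bound, used with independent replications |
| Theorems 4.1 and 4.2 | Square integrable, with monotone support or convex zero set | Optimal exponent jointly in dimension, rarity and accuracy |

## 2. Problem formulation

We write $\Phi_d$ for the componentwise standard normal distribution function, $\wedge$ for the componentwise minimum, and $\gamma_a$ for a gamma random variable with shape $a$ and unit scale. Inequalities between vectors are componentwise. The notation $\|\cdot\|$ stands for the Euclidean norm of a vector or the $L^2$ norm of a function. The letters $C,C_0,C_1$ denote absolute constants. All integrands are Borel functions defined at every point.

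### 2.1. Bypass transform

We use two bypass distributions [11], each with a single scalar parameter $\theta\in(0,1]$.

In the *monotone case*, set $z_i=-\ln u_i$, $S(\mathbf z):=\sum_i z_i$ and $m:=d$. Under $P_\theta$, the components of $\mathbf z$ are independent and exponential with rate $\theta$.

In the *convex case*, set $\mathbf z=\Phi_d^{-1}(\mathbf u)$, $S(\mathbf z):=\|\mathbf z\|^2/2$ and $m:=d/2$. Here $P_\theta:=\mathscr N(0,\theta^{-1}\mathbb I_d)$.

In both cases $P_1$ is the image of the uniform law, $\theta S$ has the law of $\gamma_m$ under $P_\theta$, and

$$\frac{dP_\theta}{dP_1}=\theta^m e^{(1-\theta)S}. \tag{2.1}$$

We write $F(\mathbf z):=\Psi(\mathbf u)$ and $A:=\{\mathbf z:F(\mathbf z)\neq0\}$.

**Assumption 2.1.** The integrand is square integrable, and one of the following holds.

**(a)** In the monotone case, $\mathbf z\in A$ and $\mathbf z'\ge\mathbf z$ imply $\mathbf z'\in A$.

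**(b)** In the convex case, the complement of $A$ is convex.

The values of $F$ on $A$ may be signed and irregular. Condition **(a)** covers monotone systems with independent inputs of arbitrary laws, after inverse transform sampling and, if needed, known reflections of coordinates. Condition **(b)** covers convex safe regions under Gaussian inputs with any covariance. The Asian option of [12, Section 5] can be put in either form.

### 2.2. Computing cost

An algorithm chooses evaluation points one at a time, using its own randomness and the values seen so far. At some point it stops and returns a number $\widehat\mu$. It may be nonlinear and biased. Its cost is the expected number of evaluations.

Fix one of the two cases. We define $\mathscr N(d,p,n)$ as the infimum of the worst-case cost among algorithms that satisfy

$$\mathbb E\big[|\widehat\mu-\mu|^2\big]\le\sigma^2/n. \tag{2.2}$$

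Both the worst case and the requirement (2.2) refer to all integrands obeying Assumption 2.1 with $P_1(A)\le p$. The algorithm may depend on $(d,p,n)$. Note that $n$ measures accuracy here, whereas in [12] it denotes the budget.

### 2.3. Cost exponent

With the convention $P_0(A):=1$, define

$$T(A,n):=\sup_{\theta\in[0,1]}n^\theta P_\theta(A).$$

For $\ell>0$, let $r>1$ be the solution of $r-1-\ln r=\ell$, and for $s\in\mathbb R$ set

$$\mathscr E(\ell,s):=\begin{cases}\ln\dfrac r{r-s},&\text{if } s\le r-1,\\[1ex] s-\ell,&\text{if } s\ge r-1.\end{cases} \tag{2.3}$$

The function $\mathscr E(\ell,\cdot)$ is increasing with slope at most one and vanishes at zero. Hence $s-\ell\le\mathscr E(\ell,s)\le s$ for $s\ge0$.

**Proposition 2.2.** *Let $p=e^{-m\ell}$ and $n=e^{ms}$, with $\ell>0$ and $s\ge0$. In either case, every Borel set $A$ with $P_1(A)\le p$ satisfies $T(A,n)\le e^{m\mathscr E(\ell,s)}$.*

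## 3. Algorithms

### 3.1. Splitting with control variates

Let $(\mathscr X,\nu)$ be a probability space and let $b\in\mathbb N$. We define a random forest $\mathscr F_k$ made of $3^{k-1}$ complete $b$-ary trees of depth $k$. Every tree has a deterministic sign, and every vertex other than a root has a label in $\mathscr X$. A leaf $x$ inherits the sign $\varsigma_x$ of its tree. It also carries a point $X_x\in\mathscr X^k$, which lists the labels on its path in some order.

The forest $\mathscr F_1$ is a single tree with positive sign and $b$ independent labels of law $\nu$. For $k\ge2$, take the following mutually independent objects:

- copies $\mathscr F,\mathscr F^{(1)},\dots,\mathscr F^{(b)}$ of $\mathscr F_{k-1}$;
- variables $Y_1,\dots,Y_b$ of law $\nu$;
- variables $Y_{x,1},\dots,Y_{x,b}$ of law $\nu$ for each leaf $x$ of $\mathscr F$.

Each tree of $\mathscr F$ produces three trees of $\mathscr F_k$.

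**(A)** Give each leaf $x$ children labeled $Y_{x,1},\dots,Y_{x,b}$, and keep the sign. The new points are $(X_x,Y_{x,i})$.

**(B)** Start from a new root with children labeled $Y_1,\dots,Y_b$. Use the $i$-th child as the root of the corresponding tree of $\mathscr F^{(i)}$, and keep the sign. The new points are $(X_x^{(i)},Y_i)$.

**(C)** Give every leaf children with the common labels $Y_1,\dots,Y_b$, and reverse the sign. The new points are $(X_x,Y_i)$.

Line **(A)** is ordinary splitting, while **(B)** and **(C)** together form the control variate. Define the quadrature rule

$$Q_kf:=b^{-k}\sum_{x\text{ leaf of }\mathscr F_k}\varsigma_x f(X_x). \tag{3.1}$$

For $k=2$ this is (1.2).

**Proposition 3.1.** *The labels along any fixed path of $\mathscr F_k$ are independent with law $\nu$. For every $f\in L^2(\nu^k)$,*

$$\mathbb E[Q_kf]=\int f\,d\nu^k,\qquad \operatorname{Var}(Q_kf)\le 3^{k-1}b^{-k}\operatorname{Var}_{\nu^k}(f).$$

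Up to the factor $3^{k-1}$, the forest is as accurate as $b^k$ independent samples, although each of its roots has only $b$ children.

### 3.2. Monotone case

Given $n\ge16$, set

$$K:=\Big\lceil\tfrac12\sqrt{\ln n}\Big\rceil,\qquad b:=\big\lceil3n^{1/K}\big\rceil,\qquad \nu:=P_{1/K}.$$

The *state* of a vertex of $\mathscr F_K$ is the componentwise minimum of the labels on its path. At depth $k$, the state has law $P_{k/K}$. Writing $\mathbf z_x$ for the state of the leaf $x$, we define

$$\widehat\mu:=b^{-K}\sum_x\varsigma_xF(\mathbf z_x). \tag{3.2}$$

**(D)** Explore each tree from its root. Evaluate $F$ at the state of every nonroot vertex reached. If the value is zero, skip all descendants of that vertex.

States decrease along a path. By Assumption 2.1 **(a)**, every skipped leaf has value zero, so **(D)** computes (3.2) exactly. A label is drawn only when first needed, and is stored for the other vertices that share it.

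### 3.3. Convex case

A Gaussian path may leave $A$ and return, so pruning now requires a correction. Given $n\ge16$, set

$$K:=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad b:=\big\lceil24K^{3/2}n^{1/K}\big\rceil,\qquad\lambda:=\frac{2K}{2K-1},\qquad\nu:=P_{1/K}.$$

For $\boldsymbol\omega=(\omega_1,\dots,\omega_K)\in(\mathbb R^d)^K$, let $\bar\omega_I$ be the average of the blocks indexed by $I$, and let $\bar\omega$ be the average of all blocks. Under $\nu^K$, the vector $\bar\omega_I$ has law $P_{|I|/K}$.

Call $\boldsymbol\omega$ *admissible* if $\lambda\bar\omega_I\in A$ for every nonempty proper subset $I$. This property does not depend on the order of the blocks, and can be tested with at most $2^K$ evaluations.

The conditional law of $\boldsymbol\omega$ given $\bar\omega=\mathbf z$ is that of

$$(\mathbf z+\omega_i'-\bar\omega')_{i\le K},\qquad \boldsymbol\omega'\sim\nu^K. \tag{3.3}$$

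Let $\pi(\mathbf z)$ be the probability that (3.3) is admissible. The state of a vertex is now the average of the labels on its path.

**(E)** Explore each tree from its root. At a vertex of depth $1,\dots,K-1$, evaluate $F$ at $\lambda$ times the state. If the value is zero, skip all descendants.

**(F)** At a leaf $x$ that is reached, evaluate $F(\mathbf z_x)$. If the value is nonzero, test whether $X_x$ is admissible. If it is, draw fresh copies of (3.3) with $\mathbf z=\mathbf z_x$ until one is admissible, and let $\tau_x$ be the number of draws.

Line **(E)** skips only inadmissible leaves. We therefore obtain

$$\widehat\mu:=b^{-K}\sum_{x:\ \mathbf z_x\in A,\ X_x\text{ admissible}}\varsigma_xF(\mathbf z_x)\,\tau_x. \tag{3.4}$$

## 4. Complexity analysis

### 4.1. Variance and cost for a given integrand

Neither algorithm takes $p$ as an input or needs a pilot run. The cost adjusts to the integrand through pruning.

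**Theorem 4.1.** *Let $d\in\mathbb N$ and $n\ge16$.*

**(i)** *Under Assumption 2.1 **(a)**, the estimator (3.2) is unbiased, satisfies $\operatorname{Var}(\widehat\mu)\le\sigma^2/n$, and has cost at most*

$$12\exp\big(4\sqrt{\ln n}\big)\,T(A,n).$$

**(ii)** *Under Assumption 2.1 **(b)** with $P_1(A)\le1/4$, the estimator (3.4) is unbiased, satisfies $\operatorname{Var}(\widehat\mu)\le\sigma^2/n$, and has cost at most*

$$\exp\big(C\sqrt{\ln n\,\ln\ln n}\big)\,T(A,n).$$

The factors in front of $T(A,n)$ do not depend on the dimension. The quantity $n^\theta P_\theta(A)$ is the expected population at time $\theta$ in a process that branches at rate $\ln n$ and is killed outside $A$ (in the monotone case). This first moment alone controls the cost. No estimate of the correlation between surviving paths is needed, since Proposition 3.1 holds for every integrand.

### 4.2. Minimal worst-case cost

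We now state the main result.

**Theorem 4.2.** *Consider either the monotone or the convex case. Let $d\ge2$, $0<p\le1/4$ and $np\ge10^6$, and write $p=e^{-m\ell}$ and $n=e^{ms}$. Then*

$$-C\Big(\ln d+\frac{\ln n}{d}\Big)\le\ln\mathscr N(d,p,n)-m\,\mathscr E(\ell,s)\le C\sqrt{\ln n\,\ln\ln n}. \tag{4.1}$$

*In the monotone case, the factor $\ln\ln n$ can be omitted. The lower bound remains valid if only indicator integrands are considered. In particular, for fixed $s>\ell>0$,*

$$\lim_{d\uparrow+\infty}\frac1m\ln\mathscr N\big(d,e^{-m\ell},e^{ms}\big)=\mathscr E(\ell,s).$$

Substituting $\varepsilon^{-2}=np=e^{m(s-\ell)}$ gives (1.4).

The first phase is best read in terms of the budget. On the exponential scale, a budget $e^{m\beta}$ with $\mathscr E(\ell,\ell)<\beta<\ln r$ buys the mean square error $\sigma^2e^{-ms}$, where

$$s=r(1-e^{-\beta}).$$

The slope $ds/d\beta=re^{-\beta}$ exceeds one throughout this range, whereas independent replication has slope exactly one.

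### 4.3. Comparison with importance sampling and plain splitting

We compare with two established families of estimators in the monotone case.

The first consists of the estimators

$$\frac{\Psi(H(U))}{q(H(U))}+\langle\boldsymbol\xi,U-\mathbb 1_d/2\rangle. \tag{4.2}$$

Here $U$ is uniform, $q$ is a positive product density on the hypercube, $H(U)$ has density $q$, and $\boldsymbol\xi\in\mathbb R^d$. This includes the estimator of [12] for every componentwise bypass transform.

The second is *plain splitting*. Choose deterministic levels $0=\theta_0<\dots<\theta_K=1$ and positive integers $b_1,\dots,b_K$. Each vertex at depth $k-1$ has $b_k$ children, whose labels have law $P_{\theta_k-\theta_{k-1}}$, and all labels are independent. The estimator is the average of $F$ over the leaf states, computed by **(D)**.

In both families, the parameters may be chosen with full knowledge of the integrand.

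**Proposition 4.3.** *Fix $\ell>0$, let $p=e^{-\ell d}$, and let $d\uparrow+\infty$.*

**(i)** *There are indicators satisfying Assumption 2.1 **(a)** and $P_1(A)\le p$ for which every estimator (4.2) has variance at least $p^2\exp(d\ln(1+\ell)-o(d))$.*

**(ii)** *There are indicators satisfying the same conditions for which every plain splitting estimator has cost times variance at least $p^2\exp(d\,\mathscr E(\ell,\ell)-o(d))$.*

By [12, Proposition 3.1], the bound in **(i)** also applies to the scaled variance of the adaptive empirical mean studied there.

Since $\sigma^2\le p$ for these indicators, the two families need cost exponents at least $s-\ell+\ln(1+\ell)$ and $s-\ell+\mathscr E(\ell,\ell)$, respectively, to achieve (2.2). For every $s>\ell$,

$$\mathscr E(\ell,s)<s-\ell+\mathscr E(\ell,\ell)<s-\ell+\ln(1+\ell).$$

The first inequality holds because $\mathscr E(\ell,\cdot)$ has slope less than one on $[\ell,r-1)$. The second holds because $\mathscr E(\ell,\ell)=\ln(1+\ell/(1+\ln r))$.

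## 5. Numerical illustrations

Table 2 evaluates the exponents in the monotone case for $\ell=e-2$, so that $r=e$. The entries come from the formulas above and are not simulation results. The first column of numbers is the limit as $s\downarrow\ell$.

**Table 2.** Worst-case cost exponents for $p=e^{-(e-2)d}$ and $\varepsilon^{-2}=e^{(s-\ell)d}$.

| $s-\ell$ | 0 | 0.25 | 0.5 | 0.75 | 1 | 1.5 |
|---|---|---|---|---|---|---|
| Crude Monte Carlo | 0.718 | 0.968 | 1.218 | 1.468 | 1.718 | 2.218 |
| Estimators (4.2), lower bound | 0.541 | 0.791 | 1.041 | 1.291 | 1.541 | 2.041 |
| Plain splitting, lower bound | 0.307 | 0.557 | 0.807 | 1.057 | 1.307 | 1.807 |
| Estimator (3.2), optimal | 0.307 | 0.440 | 0.595 | 0.777 | 1.000 | 1.500 |

The gap between the last two rows is the saving due to the control variates. It grows until the phase transition at $s-\ell=1$. From there on, the optimal exponent equals that of an importance sampler with bounded relative variance.

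## 6. Concluding remarks

For monotone supports and convex zero sets, we have identified the optimal cost exponent as a joint function of rarity and accuracy, when $\ln n=O(d)$, $p\le1/4$ and $np\ge10^6$. In this sense, a scalar bypass parameter suffices: exponential in the monotone case and Gaussian in the convex case. The bypass laws locate the support, and the control variates remove the correlation created by the search.

The results have two limitations. First, the factors in Theorem 4.1 are subpolynomial in $n$ but large at moderate budgets, and we make no claim of practical superiority there. We do not know whether they can be reduced to powers of $d$ and $\ln n$. Second, (4.1) is not sharp in a fixed dimension, where stratification gives a further gain [16].

Proposition 3.1 applies to any function of independent blocks. It would be interesting to find other problem classes in which a few blocks can certify that the integrand vanishes.

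## Appendix A. Proofs

**Proof of Proposition 2.2.** For $\theta\in(1/r,1)$, put $\alpha:=(r\theta-1)/(r-1)\in(0,1)$, so that $(1-\theta)/(1-\alpha)=1-1/r$. By (2.1) and the Hölder inequality,

$$P_\theta(A)\le p^\alpha\theta^m\Big(\mathbb E\big[e^{(1-1/r)\gamma_m}\big]\Big)^{1-\alpha}=p^\alpha\theta^mr^{m(1-\alpha)}=e^{m(1-\theta r+\ln(\theta r))}.$$

The final bound is also valid at $\theta=1/r$ and at $\theta=1$, where it equals $1$ and $p$. For $\theta\le1/r$, we have $n^\theta P_\theta(A)\le n^{1/r}$. Therefore

$$\frac1m\ln T(A,n)\le\max_{\theta\in[1/r,1]}\big[\theta s+1-\theta r+\ln(\theta r)\big].$$

The expression in brackets is concave. It is maximal at $\theta=1/(r-s)$ if $s\le r-1$, and at $\theta=1$ otherwise. The maximum is $\mathscr E(\ell,s)$. □

**Proof of Proposition 3.1.** Each of **(A)**, **(B)** and **(C)** adds one independent label to a path of a copy of $\mathscr F_{k-1}$. The first assertion follows by induction, and so does the identity $Q_k1=1$.

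Since we may subtract a constant from $f$, it suffices to prove unbiasedness and

$$\operatorname{Var}(Q_kf)\le3^{k-1}b^{-k}\|f\|^2.$$

This is clear for $k=1$. Let $k\ge2$, and let $Q$ and $Q^{(i)}$ be the rules associated with $\mathscr F$ and $\mathscr F^{(i)}$. Define

$$\bar f:=\int f(\cdot,y)\,\nu(dy),\qquad\widetilde f(y):=\int f(\cdot,y)\,d\nu^{k-1},\qquad g:=\frac1b\sum_{i=1}^bf(\cdot,Y_i)-\bar f.$$

Then $Q_kf-\int f\,d\nu^k=D_1+D_2-D_3$, where

$$\begin{aligned}D_1&:=b^{-k}\sum_{x\text{ leaf of }\mathscr F}\varsigma_x\sum_{i=1}^b\big[f(X_x,Y_{x,i})-\bar f(X_x)\big],\\ D_2&:=\frac1b\sum_{i=1}^b\big[Q^{(i)}f(\cdot,Y_i)-\widetilde f(Y_i)\big],\\ D_3&:=Qg-\int g\,d\nu^{k-1}.\end{aligned}$$

Indeed, the terms $Q\bar f$ and $b^{-1}\sum_i\widetilde f(Y_i)$ each appear twice, with opposite signs.

Given $\mathscr F$ and $Y_1,\dots,Y_b$, the variables $D_1$ and $D_2$ are independent and centered, while $D_3$ is fixed. By the induction hypothesis, $D_3$ is centered given $Y_1,\dots,Y_b$. The three variables are therefore centered and pairwise orthogonal.

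The variable $D_1$ is a sum of $3^{k-2}b^k$ conditionally independent centered terms. Each has second moment at most $b^{-2k}\|f\|^2$, so

$$\mathbb E[D_1^2]\le3^{k-2}b^{-k}\|f\|^2.$$

The summands of $D_2$ are also conditionally independent and centered. The induction hypothesis, applied to $f(\cdot,Y_i)$, gives

$$\mathbb E[D_2^2]\le b^{-2}\cdot b\cdot3^{k-2}b^{-(k-1)}\|f\|^2=3^{k-2}b^{-k}\|f\|^2.$$

Finally, $g$ is independent of $Q$ and satisfies $\mathbb E[\|g\|^2]\le\|f\|^2/b$. Hence

$$\mathbb E[D_3^2]\le3^{k-2}b^{-(k-1)}\,\mathbb E[\|g\|^2]\le3^{k-2}b^{-k}\|f\|^2.$$

Adding the three bounds completes the induction. □

**Proof of Theorem 4.1.** **(i)** The estimator is $Q_Kf$ with $f(\boldsymbol\omega):=F(\omega_1\wedge\dots\wedge\omega_K)$. This function has mean $\mu$ and variance $\sigma^2$. Since $b^K\ge3^Kn$, Proposition 3.1 gives unbiasedness and the variance bound.

A vertex at depth $k+1\ge2$ is evaluated only if the state of its parent lies in $A$, which has probability $P_{k/K}(A)$. Using $b\le4n^{1/K}$, we bound the cost by

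$$3^{K-1}\sum_{k=0}^{K-1}b^{k+1}P_{k/K}(A)\le3^{K-1}n^{1/K}T(A,n)\sum_{k=0}^{K-1}4^{k+1}\le12^Kn^{1/K}T(A,n).$$

By the choice of $K$, we have $12^K\le12e^{2\sqrt{\ln n}}$ and $n^{1/K}\le e^{2\sqrt{\ln n}}$.

**(ii)** We first show that

$$\pi(\mathbf z)\ge\pi_0:=(8K^{3/2})^{-K},\qquad\mathbf z\in A. \tag{A.1}$$

A point $\mathbf z\in A$ can be separated from the convex set $A^c$. Thus there is a unit vector $\mathbf e$ such that, with $t:=\langle\mathbf e,\mathbf z\rangle$, the open half-space $\{\langle\mathbf e,\cdot\rangle>t\}$ lies in $A$. Its probability is at most $1/4$, which forces $t\ge2/3$.

The projections of the blocks (3.3) on $\mathbf e$ are $t+\sqrt K(g_i-\bar g)$, where $g_1,\dots,g_K$ are independent standard normal variables with average $\bar g$. The event that $|g_i|<1/(6K^{3/2})$ for all $i$ has probability at least $\pi_0$, since the normal density exceeds $3/8$ on $[-1/6,1/6]$. On this event, every projection exceeds

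$$t-\frac1{3K}\ge t\Big(1-\frac1{2K}\Big)=\frac t\lambda.$$

Every $\lambda\bar\omega_I$ then lies in the half-space. This proves (A.1).

Define $f(\boldsymbol\omega):=F(\bar\omega)/\pi(\bar\omega)$ if $\bar\omega\in A$ and $\boldsymbol\omega$ is admissible, and $f(\boldsymbol\omega):=0$ otherwise. Conditioning on $\bar\omega$ gives

$$\int f\,d\nu^K=\mu,\qquad\|f\|^2=\int_A\frac{F^2}{\pi}\,dP_1\le\frac{\|F\|^2}{\pi_0}.$$

Given the forest, the variables $\tau_x$ are independent and geometric, with means $1/\pi(\mathbf z_x)$ and variances at most $1/\pi(\mathbf z_x)^2$. The conditional mean of $\widehat\mu$ is therefore $Q_Kf$, and its expected conditional variance is at most $3^{K-1}b^{-K}\|f\|^2$. By Proposition 3.1, the estimator is unbiased. Since $b^K\ge3^Kn/\pi_0$,

$$\operatorname{Var}(\widehat\mu)\le2\cdot3^{K-1}b^{-K}\frac{\|F\|^2}{\pi_0}\le\frac{2\|F\|^2}{3n}.$$

The Cauchy–Schwarz inequality gives $\mu^2\le P_1(A)\|F\|^2\le\|F\|^2/4$. Hence $\sigma^2\ge3\|F\|^2/4$, and the variance bound follows.

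It remains to bound the cost. Put $B:=25K^{3/2}$, so that $b\le Bn^{1/K}$. At depth $k$, the state multiplied by $\lambda$ has law $P_\theta$ with

$$\theta=\frac{k}{K\lambda^2}\ge\frac{k-1}K.$$

Thus $n^{k/K}P_\theta(A)\le n^{1/K}T(A,n)$. As in **(i)**, the expected number of nonroot vertices reached is at most $3^{K-1}KB^Kn^{2/K}T(A,n)$.

A leaf with state $\mathbf z\in A$ requires at most one admissibility test of its own. Given its state, it is admissible with probability $\pi(\mathbf z)$, and it then requires $1/\pi(\mathbf z)$ further tests on average. These tests therefore cost at most

$$3^{K-1}b^KP_1(A)\,2^{K+1}\le3^{K-1}B^K2^{K+1}T(A,n)$$

in total. The overall cost is at most $(150K^{3/2})^Kn^{2/K}T(A,n)$, and the choice of $K$ yields the claim. □

For the lower bound, we add many small random pieces to a fixed event. The fixed event covers every point at which one evaluation could test many pieces at once. Hiding a single random piece next to a ball is a familiar device in oracle lower bounds for convex bodies [5]. At high accuracy, we need to hide the fluctuation in the number of pieces instead.

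Let $\mathscr A$ be the class of Borel sets whose indicators satisfy Assumption 2.1 in the case at hand. It is closed under finite unions.

**Lemma A.1.** *Let $A_0\in\mathscr A$ satisfy $P_1(A_0)\le p/2$. Let $\{B_a\}$ be a jointly measurable family in $\mathscr A$, indexed by a Borel subset of $\mathbb R^d$ carrying a probability law $\rho$. Suppose that*

$$P_1(B_a\setminus A_0)=v>0\ \text{ for all }a,\qquad\rho\{a:\mathbf z\in B_a\}\le1/N\ \text{ for all }\mathbf z\notin A_0.$$

*Suppose also that some number $M$ satisfies*

$$10^4\le M\le\min\{N,\,p/(8v)\},\qquad Mv^2\ge p/n. \tag{A.2}$$

*Then $\mathscr N(d,p,n)\ge10^{-5}N$, even if only indicators are considered.*

**Proof.** Set $M_1:=M$ and $M_0:=M-44\sqrt M>0$. Under hypothesis $j\in\{0,1\}$, let $\eta$ be a Poisson process with intensity $M_j\rho$. Take as integrand the indicator of $A_0\cup\bigcup_{a\in\eta}B_a$, and denote its integral by $\mu(\eta)$.

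Write $D_{\mathbf z}:=\{a:\mathbf z\in B_a\}$. Then

$$\mathbb E_j[\mu(\eta)]=P_1(A_0)+\int_{A_0^c}\big(1-e^{-M_j\rho(D_{\mathbf z})}\big)P_1(d\mathbf z).$$

On $A_0^c$ we have $M\rho(D_{\mathbf z})\le1$, and the integral of $\rho(D_{\mathbf z})$ over $A_0^c$ equals $v$. Hence

$$\mathbb E_1[\mu(\eta)]-\mathbb E_0[\mu(\eta)]\ge44e^{-1}\sqrt M\,v>16\sqrt M\,v. \tag{A.3}$$

The Poincaré inequality [14, Theorem 18.7] states that a square integrable functional $h$ of a Poisson process with intensity $\Lambda$ satisfies

$$\operatorname{Var}(h(\eta))\le\int\mathbb E\big[(h(\eta+\delta_a)-h(\eta))^2\big]\Lambda(da).$$

It gives $\operatorname{Var}_j(\mu(\eta))\le Mv^2$.

Consider an algorithm that satisfies (2.2) and has cost at most $c$ on the class. Under either hypothesis, each of the following events has probability at most $1/16$.

1. $\mu(\eta)>p$. This requires $\eta$ to have more than $4M$ points, which has probability at most $1/(9M)$.
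2. $|\mu(\eta)-\mathbb E_j[\mu(\eta)]|>4\sqrt M\,v$.
3. $\mu(\eta)\le p$ and $|\widehat\mu-\mu(\eta)|>4\sqrt M\,v$. Here we use $\sigma^2/n\le p/n\le Mv^2$.
4. $\mu(\eta)\le p$ and the algorithm makes more than $16c$ evaluations.

Interrupt the algorithm if it asks for more than $16c$ evaluations. Otherwise, compare its output with the midpoint of the two means. By (A.3), this test errs with probability at most $1/4$ under each hypothesis. The two laws of its observations are thus at total variation distance at least $1/2$. By the Pinsker inequality, their relative entropy is at least $1/2$.

We now bound that relative entropy from above. An evaluation in $A_0$ carries no information. At an evaluation $\mathbf z\notin A_0$, reveal the whole restriction of $\eta$ to $D_{\mathbf z}$, which determines the value returned.

By induction on the evaluations and the independence of a Poisson process on disjoint sets, the part of $\eta$ not yet revealed is conditionally Poisson with its original intensity. Each evaluation therefore adds at most

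$$\rho(D_{\mathbf z})\Big(M_0\ln\frac{M_0}{M}-M_0+M\Big)\le\frac1N\cdot\frac{(M-M_0)^2}M=\frac{44^2}N$$

to the relative entropy. By the chain rule, $16c\cdot44^2/N\ge1/2$. This gives $c\ge10^{-5}N$. □

From now on, let $R:=rm$ and $A_0:=\{S>R\}$. This set belongs to $\mathscr A$ in both cases. The median of a gamma law is smaller than its mean [6], so

$$P_1(A_0)=\frac{r^m}{\Gamma(m)}\int_m^\infty y^{m-1}e^{-ry}dy\le r^me^{-(r-1)m}\,\mathbb P(\gamma_m>m)\le\frac p2. \tag{A.4}$$

**Lemma A.2.** *Let $d\ge2$. For each $w\in(0,R)$, there are a family $\{B_a\}$ in $\mathscr A$ and a law $\rho$ such that $v(w):=P_1(B_a\setminus A_0)$ does not depend on $a$, and*

$$v(w)\ge\frac{e^{w-R}}{4\sqrt R}\,\mathbb P(\gamma_{m+1/2}\le w), \tag{A.5}$$

$$\sup_{\mathbf z\notin A_0}\rho\{a:\mathbf z\in B_a\}\le e(d+1)^{3/2}\Big(\frac wR\Big)^{m-1}. \tag{A.6}$$

*The function $v$ takes every value in $(0,1/4)$.*

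**Proof.** Put $t:=R-w$.

*Monotone case.* For $\mathbf a\ge0$ with $\sum_ia_i=t$, let $B_{\mathbf a}:=\{\mathbf z>\mathbf a\}$. By the memoryless property,

$$v(w)=e^{-t}\,\mathbb P(\gamma_d\le w).$$

This implies (A.5), and the last assertion follows by continuity.

For $k\in\{1,\dots,d\}$ and $y>0$, define a law $\rho_y$ as follows. Choose $k$ coordinates uniformly, distribute the total $y$ uniformly on the corresponding simplex, and set the other coordinates to zero. By scaling, $\rho_y\{\mathbf a<\mathbf z\}$ is nonincreasing in $y$. We take $\rho:=\rho_t$, with $k$ to be chosen.

For $\beta>0$, let $\chi$ be the $d$-fold product of the measure $\delta_0+\beta e^{\beta y}dy$ on $[0,\infty)$. For $\mathbf z\notin A_0$, we have $\chi\{\mathbf a<\mathbf z\}=e^{\beta S(\mathbf z)}\le e^{\beta R}$. Retaining only the vectors with exactly $k$ positive coordinates and sum at most $t$, we get

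$$\begin{aligned}e^{\beta R}&\ge\binom dk\beta^k\int_0^te^{\beta y}\frac{y^{k-1}}{(k-1)!}\,\rho_y\{\mathbf a<\mathbf z\}\,dy\\&\ge\rho_t\{\mathbf a<\mathbf z\}\binom dk\frac{(\beta t)^ke^{\beta t}}{(k-1)!\,(k+\beta t)}.\end{aligned}$$

The second step uses $(e^{\beta y}y^k)'\le(k+\beta t)e^{\beta y}y^{k-1}$ on $(0,t)$. Setting $\beta:=k/w$ yields

$$\rho_t\{\mathbf a<\mathbf z\}\binom dk\Big(\frac tw\Big)^k\,\frac{k^ke^{-k}}{k!}\,\frac wR\le1. \tag{A.7}$$

By the binomial theorem, some $k\in\{0,\dots,d\}$ satisfies $\binom dk(t/w)^k\ge(R/w)^d/(d+1)$. If $k\ge1$, then (A.6) follows from (A.7) and $k!\le e\,k^{k+1/2}e^{-k}$. If $k=0$, then the right side of (A.6) exceeds one, and any choice of $\rho$ will do.

*Convex case.* Let $\rho$ be the uniform law on the unit sphere, and let $B_{\mathbf a}:=\{\langle\mathbf a,\cdot\rangle>\sqrt{2t}\}$. Splitting $S$ into the parts parallel and orthogonal to $\mathbf a$, we find

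$$v(w)=e^{-t}\int_0^w\frac{e^{-y}}{2\sqrt{\pi(t+y)}}\,\mathbb P(\gamma_{m-1/2}\le w-y)\,dy\ge\frac{e^{-t}}{4\sqrt R}\,\mathbb P(\gamma_{m+1/2}\le w).$$

The function $v$ is continuous, with limits $0$ and $(1-P_1(A_0))/2>1/4$ at the two endpoints.

The variable $1-a_1^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Since the last factor is increasing, $\rho\{1-a_1^2\le y\}\le y^{(d-1)/2}$. For $\|\mathbf z\|^2\le2R$, rotation invariance gives

$$\rho\{\mathbf a:\mathbf z\in B_{\mathbf a}\}\le\rho\{a_1^2>t/R\}\le(w/R)^{m-1/2},$$

which implies (A.6). □

**Proof of Theorem 4.2.** The upper bound follows from Theorem 4.1 and Proposition 2.2. We prove the lower bound, noting that $m\ge1$ and $s\ge\ell$.

Given $v\in[1/n,1/4)$, choose $w$ in Lemma A.2 with $v(w)=v$. Let $N$ be the reciprocal of the right side of (A.6). We claim that

$$\ln N\ge m\,\mathscr E(\ell,s)-\ln(nv)-\Delta,\qquad\Delta:=C_1(\ln d+s). \tag{A.8}$$

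Put $x:=w/m$. For $y:=\min\{w,m\}$, we have

$$\mathbb P(\gamma_{m+1/2}\le w)\ge\frac{e^{-y}y^{m+1/2}}{\Gamma(m+3/2)},$$

and Stirling's formula gives $\Gamma(m+3/2)\le Cm^{m+1}e^{-m}$. By (A.5), there is thus a constant $C_0\ge1$ such that

$$e^{-ms'}:=C_0m\sqrt r\,v\ \ge\ \begin{cases}e^{-m(r-x)},&\text{if }x\ge1,\\ e^{-m(r-1)}x^{m+1/2},&\text{if }x<1.\end{cases}$$

If $x\ge1$, then $s'\le r-x\le r-1$, and so $\mathscr E(\ell,s')\le\ln(r/x)$.

If $x<1$, then both $m\ln r$ and $m(s'-\ell)$ are at most $(m+\frac12)\ln(r/x)$. Moreover, (2.3) shows that $\mathscr E(\ell,s')\le\max\{\ln r,\,s'-\ell\}$.

In either case, $m\,\mathscr E(\ell,s')\le(m+\frac12)\ln(R/w)$. Since $v\ge1/n$, we have $s'\le s$ and hence $\mathscr E(\ell,s')\le s$. It follows that

$$(m-1)\ln\frac Rw\ge m\,\mathscr E(\ell,s')-\frac32s\ge m\,\mathscr E(\ell,s)-\ln(nv)-\ln(C_0m\sqrt r)-\frac32s,$$

where the last step uses that $\mathscr E(\ell,\cdot)$ has slope at most one. As $r\le2(1+\ell)\le2(1+s)$, this proves (A.8). We enlarge $C_1$ so that $e^\Delta\ge8$.

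Because $m\,\mathscr E(\ell,s)\ge\ln(np)$, the bound (A.8) also gives $N\ge e^{-\Delta}p/v$. We now choose $v$ and $M$.

Suppose first that $np\ge10^4e^{2\Delta}$. Take $v:=e^\Delta/n$ and $M:=e^{-\Delta}p/v$. Then $v\in[1/n,1/4)$ and (A.2) holds. Lemma A.1 yields

$$\mathscr N(d,p,n)\ge10^{-5}\exp\big(m\,\mathscr E(\ell,s)-2\Delta\big).$$

Suppose next that $10^6\le np<10^4e^{2\Delta}$. Take $M:=10^4$ and $v:=p/(8M)$. Then $1\le nv\le e^{2\Delta}$ and $Mv^2\ge p/n$, and (A.8) gives

$$N\ge\exp\big(m\,\mathscr E(\ell,s)-3\Delta\big).$$

If $N\ge M$, Lemma A.1 gives $\mathscr N(d,p,n)\ge10^{-5}N$.

If $N<M$, the same inequality follows from $\mathscr N(d,p,n)\ge1/2$, which we now verify. By (2.2) for the zero integrand, an algorithm must return zero almost surely when it makes no evaluation. By (2.2) for an indicator with mean $p$, it can make no evaluation with probability at most $1/(np)$.

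Since $s\le2(\ln n)/d$, the lower bound in (4.1) follows in all cases. □

**Proof of Proposition 4.3.** **(i)** We use the optimal input law of the additive exponential noise channel [18]. Let $\zeta$ equal zero with probability $1/(1+\ell)$, and otherwise be exponential with mean $1+\ell$. Let $Z$ be an independent standard exponential variable. A comparison of Laplace transforms shows that $\zeta+Z$ is exponential with mean $1+\ell$. Hence $\mathbb E[\zeta]=\ell$, and the mutual information is $I(\zeta;\zeta+Z)=\ln(1+\ell)$.

By rescaling quantiles of $\zeta$, choose vectors $\mathbf a\in[0,\infty)^d$ with $\sum_ia_i=\ell d+\ln d$ such that a uniformly chosen entry $\zeta_d$ converges in law to $\zeta$. Let $B_1,\dots,B_d$ be the cyclic shifts of $\{\mathbf z>\mathbf a\}$, and let $A$ be their union. Then $P_1(B_j)=p/d$ and $\mu\le p$.

Let $\kappa_j$ be the law $P_1$ conditioned on $B_j$, which is a product of shifted exponential laws. View the proposal $q$ as a product law in the coordinates $\mathbf z$, and let $V$ be the second moment of the first term of (4.2). Writing $\mathrm{KL}$ for relative entropy, the Jensen inequality gives, for each $j$,

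$$V\ge\Big(\frac pd\Big)^2\int\frac{d\kappa_j}{dq}\,d\kappa_j\ge\Big(\frac pd\Big)^2e^{\mathrm{KL}(\kappa_j\|q)}.$$

Relative entropy is additive over coordinates, and each coordinate runs through all entries of $\mathbf a$ as $j$ varies. Therefore

$$\frac1d\sum_{j=1}^d\mathrm{KL}(\kappa_j\|q)\ge d\,I(\zeta_d;\zeta_d+Z)\ge d\ln(1+\ell)-o(d).$$

The last step uses the weak lower semicontinuity of mutual information, and is uniform in $q$.

The first term of (4.2) is nonnegative with mean $\mu$, so its covariance with each $U_i$ is at most $\mu/2$ in absolute value. The variables $U_i$ are independent with variance $1/12$. The control variates can therefore reduce the variance by at most $3d\mu^2$. The variance of (4.2) is at least $V-(3d+1)p^2$, which proves the claim.

**(ii)** Let $A:=A_0\cup B$, where $B=\{\mathbf z>\mathbf a\}$ has probability $p/2$. By (A.4), $P_1(A)\le p$.

Set $\theta^*:=1/(r-\ell)\in(1/r,1)$. Choose $k$ with $\theta_{k-1}<\theta^*\le\theta_k$, and put $n_k:=b_1\cdots b_k$. Since $P_\theta(A)$ is nonincreasing in $\theta$, the cost is at least

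$$n_kP_{\theta_{k-1}}(A)\ge n_kP_{\theta^*}(A_0).$$

Let $h(\mathbf z)$ be the probability that a path with state $\mathbf z$ at depth $k$ ends in $A$. Given the labels down to depth $k$, the estimator has conditional mean equal to the average of $h$ over the $n_k$ vertices at that depth. The covariance of any two of these terms is the variance of their conditional mean at their last common ancestor, and so is nonnegative. The variance of the estimator is thus at least $\operatorname{Var}(h)/n_k$.

On $B$ we have $h\ge(p/2)^{1-\theta_k}$, and $P_{\theta_k}(B)=(p/2)^{\theta_k}$. Hence

$$\operatorname{Var}(h)\ge(p/2)^{2-\theta_k}-p^2\ge(p/2)^{2-\theta^*}-p^2.$$

Since $\theta^*r>1$, Cramér's theorem for exponential variables gives

$$P_{\theta^*}(A_0)=\mathbb P(\gamma_d>\theta^*rd)=\exp\big(d(1-\theta^*r+\ln(\theta^*r))-o(d)\big).$$

The claim follows on multiplying the bounds for the cost and the variance, because $\theta^*\ell+1-\theta^*r+\ln(\theta^*r)=\mathscr E(\ell,\ell)$. □

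## Appendix B. Technical notes

### B.1. Integrands without zeros

Suppose that $\Psi$ is nonincreasing in each coordinate, takes values in $[0,1]$, and has a small mean but no zeros. The indicator of $\{(\mathbf u,y):y\le\Psi(\mathbf u)\}$ has the same mean, and satisfies Assumption 2.1 **(a)** in dimension $d+1$. Each of its evaluations takes one evaluation of $\Psi$. Theorem 4.1 **(i)** therefore gives an unbiased estimator with variance at most $\mu/n$, and Proposition 2.2 bounds its cost with $p=\mu$ and $m=d+1$.

### B.2. Dependent inputs

The proof of Theorem 4.1 **(i)** does not use independence between coordinates. It requires only that the input be the componentwise minimum of $K$ independent and identically distributed vectors that can be sampled. This is so, for instance, in the common shock model of Marshall and Olkin [15], where one divides all shock rates by $K$. The theorem then holds with $P_\theta$ obtained by multiplying all rates by $\theta$. We make no claim of a matching lower bound for such inputs.
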